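# Running Belief Propagation to Convergence in Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is known to aggregate crowdsourced answers optimally when each task receives enough of them. That guarantee concerns BP stopped before its messages travel around the cycles of the assignment graph, whereas BP is normally run until it converges. We prove that if density evolution is linearly stable, then BP converges geometrically to an exact fixed point on every regular assignment with few short cycles, and no belief moves appreciably from its early value. This holds for any number of classes and any model with positive likelihoods. For the binary one-coin model with large redundancy, we verify the condition away from the phase transitions. The condition cannot be dropped: we exhibit a binary Dawid–Skene crowd for which BP is optimal when stopped early, although all its fixed points are unstable.

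## 1 Introduction

Crowdsourcing obtains labels cheaply by giving each task to several unreliable workers. In the model of Dawid and Skene [2], every worker has her own hidden error rates, so a good aggregation rule must learn about the workers and the tasks together. Liu, Peng and Ihler [4] proposed BP for this purpose.

Ok, Oh, Shin and Yi [1] proved that BP asymptotically matches the maximum a posteriori (MAP) estimator on random regular assignments with enough workers per task. Their proof stops BP after $\log\log n$ iterations, where $n$ is the number of tasks. At that time a typical belief has seen only a tree. They leave the analysis of later iterations as an open problem.

The later iterations are the ones used in practice. By then BP has counted every answer many times, and its beliefs are no longer conditional probabilities. It might settle, drift to a worse estimate, or oscillate. Our main result gives a criterion that involves only the infinite tree:

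> *Belief propagation converges whenever its density evolution is linearly stable.*

**Contribution.** We prove this for a finite graph of fixed size, as the number of iterations tends to infinity (Theorem 1). The graph need not be random, and the model needs no symmetry between classes. We then verify the criterion in the model of [1], and extend the optimality of BP to every later iteration (Theorem 2).

We also show that early optimality does not imply convergence, even when BP is given the true model (Theorem 3). In our example the de Almeida–Thouless (AT) condition, which is the usual physics criterion for the stability of BP, holds with room to spare.

**Related work.** Karger, Oh and Shah [3] gave an order-optimal iterative algorithm for the one-coin model. Schmidt and Zdeborová [5] found first-order phase transitions in a dense limit. Neither work treats the long-run behaviour of BP on a finite sparse graph.

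General convergence theorems for BP require uniqueness on the computation tree [6], worst-case contraction [7], or ferromagnetic monotonicity [8]. Korada and Urbanke [9] exchange the limits of block length and iteration count for some decoders, in the regime where the error tends to zero. Coja-Oghlan and Perkins [10] obtain approximate fixed points under replica symmetry. The recent optimal algorithm for community detection in [11] runs BP for a bounded number of iterations. The closest published result we know is that of Celentano, Fan and Mei [12], who prove convergence of approximate message passing for dense Gaussian $\mathbb Z_2$-synchronization.

The link between the AT condition and the stability of BP is due to Kabashima [13]. Caltagirone, Krzakala and Zdeborová [14] observed that Bayes-optimal state evolution can be unstable in compressed sensing. Our counting of walks follows the trace method of [15, 16]. The new difficulty is that our edge weights are BP derivatives, which depend on one another and have nonzero mean.

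**Organization.** Section 2 defines the model and the stability condition. Section 3 states the results, Sections 4 and 5 prove them, and Section 6 discusses what remains open.

## 2 Preliminaries

Constants $C,c>0$ depend only on the model and may change from line to line. We take $n$ large and put $\kappa=\lceil\log\log n\rceil$.

### 2.1 Crowdsourced Classification Problem

An assignment is a simple bipartite graph $G=(V,W,E)$ with $n$ tasks. Task $i$ has a set $M_i$ of $\ell$ workers, and worker $u$ has a set $N_u$ of $r$ tasks. We fix $\ell,r\ge2$ and write
$$d=(\ell-1)(r-1),\qquad B=\sqrt d .$$
We call $G$ *tree-like* if every ball of radius $\kappa^9$ contains at most one cycle. By the usual first-moment count, a uniformly random $(\ell,r)$-regular graph is tree-like with probability at least $1-n^{-1/2}$.

The labels $s_i$ are i.i.d. with a law $\nu$ of full support on a finite set $\Omega$. Each worker independently draws a confusion matrix $\Pi_u$ from a law $\pi$. She gives task $i$ the answer $A_{iu}$ with probability $\Pi_u(s_i,A_{iu})$. Her factor is the likelihood
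$$f_u(\sigma)=\mathbb E_{\Pi\sim\pi}\prod_{i\in N_u}\Pi(\sigma_i,A_{iu}),$$
which we assume is always positive. A label may also encode the difficulty of its task. We write $P_{\sf err}$ for the expected fraction of mislabelled tasks, which the MAP estimator minimizes.

Theorem 1 uses only three properties of this model:

- $f_u$ is a function of $s_{N_u}$ and of an i.i.d. seed attached to $u$.
- Its values lie in $[\epsilon_0,1]$ for some $\epsilon_0>0$.
- The law of $(s_{N_u},f_u)$ is invariant under permuting the $r$ tasks.

We call BP *matched* if $f_u$ is the true likelihood of the observation made at $u$.

The *one-coin model* of [1] has uniform labels in $\{\pm1\}$, and worker $u$ is correct with probability $p_u$. Put $q_k=\mathbb E(2p_u-1)^k$. As in [1], we assume $\mu:=q_1>0$ and $q:=q_2<1$.

### 2.2 Belief Propagation

A message is a function on $\Omega$ modulo constants, with norm $\|h\|=\max_{\sigma,\sigma'}|h(\sigma)-h(\sigma')|$. Starting from $h^0=0$, BP iterates
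$$h^{t+1}_{i\to u}=\sum_{v\in M_i\setminus u}h^t_{v\to i},\qquad
h^{t+1}_{u\to i}(\sigma_i)=\log\sum_{\sigma_{N_u\setminus i}}f_u(\sigma)\prod_{j\in N_u\setminus i}\nu(\sigma_j)e^{h^t_{j\to u}(\sigma_j)} .$$
We write this as $h^{t+1}=F(h^t)$. Two such steps make one iteration in the usual sense. The belief after $k$ iterations is $b_i^k\propto\nu\exp(\sum_u h^{2k}_{u\to i})$, and $\hat s_i^{{\sf BP}(k)}$ maximizes it.

A worker's output has norm at most $M=\log(1/\epsilon_0)$. Its derivative in any one input is a stochastic matrix whose rows agree up to a factor $\epsilon_0^2$, so this derivative has norm at most $1-\epsilon_0^2$. The update is also bounded and analytic for complex inputs with small imaginary parts.

Fix $\theta<1$ with $\theta^2>1-\epsilon_0^2$, and rescale the task-to-worker messages by $\theta$. For small $\eta>0$ we obtain the following.

**Property 1.** *If all inputs lie in $\mathcal U=\{h:\|\operatorname{Im}h\|<\eta\}$, then every node's update has derivative of norm at most $\theta$ in each single input. Its Taylor coefficients of order $j\ge1$ are at most $C^j$.*

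This does not make $F$ a contraction, because a node has several inputs.

### 2.3 Density Evolution and Its Stability

Run BP on the infinite $(\ell,r)$-regular tree, and suppose that its messages converge in probability. For matched BP this follows from martingale convergence.

Take consecutive nodes $v,i,u,j$, where $v$ and $u$ are workers. Let $\psi(x)$ be the value of $h_{u\to j}$ when $h_{v\to i}=x$ and all other inputs take their limiting values. Let $\psi_L$ be the composition of $L$ such maps along a path. Let $\mathcal S$ be the complex $\eta$-neighbourhood of the real ball of radius $M$.

Density evolution is the recursion for the law of a message given the label of its task. Its linearization at the limit is dual to
$$(\mathsf Lg)(s,x)=d\;\mathbb E\big[g(s_j,\psi(x))\,\big|\,s_i=s\big].$$
This operator acts on bounded analytic functions on $\Omega\times\mathcal S$, modulo functions of $s$ alone. Define
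$$\Lambda=\text{spectral radius of }\mathsf L,\qquad
\Lambda_{\sf AT}=\limsup_{L\to\infty}\Big(d^L\,\mathbb E\sup_{\mathcal S}\|\psi_L'\|^2\Big)^{1/L}.$$
Neither number changes when $\eta$ is decreased, since each $\psi$ shrinks the width of the neighbourhood by a factor $\theta^2$. Density evolution is *linearly stable* if $\Lambda<1$. The AT condition is $\Lambda_{\sf AT}<1$.

## 3 Convergence Guarantees of BP

### 3.1 Stability Implies Convergence

**Theorem 1.** *Suppose that the tree messages converge and $\max\{\Lambda,\Lambda_{\sf AT}\}<1$. Then on every tree-like $(\ell,r)$-regular assignment, with probability at least $1-n^{-10}$, BP converges to a linearly stable fixed point $h^*$, and*
$$\max_e\|h^t_e-h^*_e\|\le\min\{ne^{-ct},\;e^{-c\kappa^3}\}\qquad\text{for all }t\ge\kappa^5 .$$
*For matched BP we have $\Lambda_{\sf AT}\le\Lambda$, so the only hypothesis needed is $\Lambda<1$.*

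The first bound shows that BP reaches tolerance $\epsilon$ in $O(n\log(n/\epsilon))$ operations. The second shows that the limits $n\to\infty$ and $t\to\infty$ of the belief distribution commute on random assignments. Both hold for every message, including those on short cycles.

Density evolution may have other fixed points, and BP need not be optimal. The theorem also covers BP run with a wrong prior on the workers.

### 3.2 Stability and Optimality in the One-Coin Model

Define
$$\zeta=\max\Big\{\mu^2,\frac{(\ell-1)\mu^2q^2}{1+(\ell-2)\mu^2}\Big\},\qquad
\bar\Lambda=d\sqrt{q-\mu^2}\,(1-\zeta)^{(\ell-2)/2}.$$
For $x\in[0,1]$ and a standard normal $Z$, define also
$$\xi(x)=\ell\sum_{k=0}^{r-1}\binom{r-1}{k}q_{k+1}^2x^k,\qquad
\mathcal F(x)=\mathbb E\tanh\big(\xi(x)+\sqrt{\xi(x)}\,Z\big).$$

**Theorem 2.** *Consider matched BP in the one-coin model.*

*(a) We have $\Lambda\le\bar\Lambda$. If $\bar\Lambda<1$ and $G$ is a random regular assignment, then for every $k\ge1$,*
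$$\mathbb E\big[P_{\sf err}(\hat s^{{\sf BP}(k)})-P_{\sf err}(\hat s^{\sf MAP})\big]\le C\bar\Lambda^k+e^{-c\kappa^3}.$$

*(b) For every $r$ and $\epsilon>0$ there is $\ell_0(r,\epsilon)$ such that $\Lambda<1$ for every $\ell\ge\ell_0$ and every crowd satisfying*
$$\ell\mu^2\ge\epsilon,\qquad |\mathcal F(x)-x|+|\mathcal F'(x)-1|\ge\epsilon\quad\text{for all }x\in[0,1].$$

For a fixed crowd, $\bar\Lambda\to0$ as $\ell\to\infty$. Part (a) therefore answers the question of [1] in its setting of large $\ell$.

In part (b), $\ell_0$ does not depend on the crowd. The first condition says that majority voting beats guessing by a fixed margin. The second excludes near-tangencies of $\mathcal F$ with the diagonal, which is where its fixed points appear or disappear. In this range $d\,\mathbb E|\psi'|$ can be of order $\sqrt\ell$, far beyond the reach of a contraction argument.

### 3.3 Optimality without Convergence

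Our example is a screening problem with rare positives. Let $\ell=3$, $\Omega=\{0,1\}$, $\alpha=1/100$ and $\nu(1)/\nu(0)=8\alpha^3$. Answers lie in $\{\pm1\}$. A worker answers $+1$ with probability $\alpha$ when the label is $0$, and with probability $\beta_u$ when it is $1$. The sensitivities $\beta_u$ are uniform on $[\frac12-\epsilon,\frac12+\epsilon]$.

**Theorem 3.** *For all small $\epsilon>0$ and all $r\ge r_0(\epsilon)$, matched BP has the following properties.*

*(a) $\Lambda_{\sf AT}\le C/r$ for an absolute constant $C$. On a random regular assignment, the gap between the error rates of $\hat s^{{\sf BP}(\kappa)}$ and MAP tends to zero.*

*(b) On every $(3,r)$-regular assignment, the following holds with probability tending to one. At every fixed point, the Jacobian of a BP iteration has a real eigenvalue below $-3/2$, and BP fails to converge from Lebesgue-almost every initialization.*

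Perturbing the initial messages by continuous noise of size $1/n$ changes the first $\kappa$ iterations by $o(1)$. A single run of BP is then asymptotically optimal at iteration $\kappa$ and yet never converges. In particular, the AT condition cannot replace $\Lambda<1$ in Theorem 1.

The cause is overshooting. Tasks with three positive answers mainly reveal the product of three sensitivities, and each of the three workers adjusts her estimate to explain the whole discrepancy.

## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1

Fix $\lambda<1$ with $\lambda^4>\max\{\theta,\Lambda,\Lambda_{\sf AT}\}$, and set
$$K=\kappa^2,\qquad R=\kappa^5,\qquad \delta=\theta^{\kappa^3/4},\qquad p=2\lceil\log n\rceil .$$
We fix a basis of the message space and use the coordinate norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We will show that $F^K$ contracts near $h^R$, and that BP never leaves the region where it contracts. Both claims reduce to sums over the following objects.

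A *strand* of length $k\le K$ is a non-backtracking sequence of directed edges $e_0,\dots,e_k$ with a start time $t\in[R,R+K-k]$. Its weight is a specified entry of the matrix
$$\frac{\partial F_{e_k}}{\partial h_{e_{k-1}}}(h^{t+k-1})\cdots\frac{\partial F_{e_1}}{\partial h_{e_0}}(h^{t}).$$

Let $e$ be the first edge of a strand and let $t\in[R,R+K]$. A *source* is a coordinate of $h^t_e-h^R_e$. A *junction* of order $j\ge2$ is a $j$-th order partial derivative of a coordinate of $F_e$ at $h^t$, divided by $j!$.

A *diagram* is a sequence of $m$ strands in which each strand after the first has an end node on an earlier one. It carries at most $m$ sources, and junctions of total order at most $m$. Its weight $\mathcal W$ is the product of all strand weights, sources and junctions. We write $\Gamma$ for the union of the strands and $|\Gamma|$ for its number of nodes. We always assume $R\le m\le\log^5n$.

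The next two lemmas are proved in Section 5.

**Lemma 1.** *Fix the lengths of the strands and one end node of the first strand. The sum of $B^{-|\Gamma|}$ over all placements of the strands in $G$ is at most $e^{C\kappa m}$.*

**Lemma 2.** *A diagram of total length $L$ with $k$ sources satisfies*
$$|\mathbb E\mathcal W|\le e^{C\kappa m}\lambda^L\delta^kB^{-|\Gamma|}.$$

**Local contraction.** Let $X=(F^K)'(h^R)$. The trace of $(XX^{\top})^{p/2}$ is a sum of weights of diagrams with $p$ strands of length $K$. By the lemmas, its mean is at most $Cn(e^{C\kappa}\lambda^K)^p$. Hence $\|X\|_{2\to2}\le\lambda^{K/2}$, except with probability $n^{-c\kappa^2}$.

Let $\mathcal B=\{h\text{ real}:\|h-h^R\|_\infty\le\delta^{1/4}\}$. Since degrees and second derivatives are bounded, on $\mathcal B$ we have
$$\|(F^K)'(h)-X\|_{2\to2}\le C^K\delta^{1/4}\le\lambda^{K/2}.$$
As $\mathcal B$ is convex,
$$\|F^K(h)-F^K(\tilde h)\|_2\le2\lambda^{K/2}\|h-\tilde h\|_2\qquad(h,\tilde h\in\mathcal B).\tag{1}$$

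**An approximate orbit inside $\mathcal B$.** Inequality (1) alone does not keep BP in $\mathcal B$, since it controls a different norm. Put
$$\bar h^t=h^{R+(t\bmod K)},\qquad \rho^t=F(\bar h^t)-\bar h^{t+1}.$$
Thus $\rho^t=h^{R+K}-h^R$ if $K$ divides $t+1$, and $\rho^t=0$ otherwise. Define formal power series $x^t(z)=\sum_{k\ge1}x^t_kz^k$ by $x^0=0$ and
$$x^{t+1}(z)=F(\bar h^t+x^t(z))-F(\bar h^t)+z\rho^t.\tag{2}$$
At $z=1$ this is the recursion for $h^{R+t}-\bar h^t$.

Let $k\le p$ and $t\le Kp$. Unrolling (2) writes a coordinate of $x^t_k$ as a sum over plane trees with $k$ leaves and no unary nodes, with a time attached to each node. The leaves are sources and the internal nodes are junctions. Each node is joined to its parent, or to the output, by a product of Jacobians. There are at most $16^k(Kp+1)^{2k}\le e^{C\kappa k}$ such timed trees.

Fix a timed tree of total length $L$. Cutting its lines at the multiples of $K$ gives at most $4k+L/K$ strands. The $p$-th power of its contribution is a sum of diagram weights. By the lemmas, the contribution has $L^p$ norm at most
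$$e^{C\kappa(4k+L/K)}\lambda^L\delta^k\le(e^{C\kappa}\delta)^k .$$
Markov's inequality and a union bound give, except with probability $n^{-c\kappa^3}$,
$$\|x^t_k\|_\infty\le\delta^{k/2}\quad(k\le p,\ t\le Kp),\qquad \|h^{R+1}-h^R\|_\infty\le\delta^{1/2}.\tag{3}$$
The last bound uses $p$ copies of a strand of length zero with one source each.

Truncate each $x^t(z)$ at degree $p$. By (3), the difference of the two sides of (2) is then analytic and bounded by $1$ on $|z|\le\delta^{-1/4}$. It vanishes to order $p+1$ at zero, so by the Schwarz lemma it is at most $\delta^{p/4}\le n^{-10}$ at $z=1$. Therefore $y^t=\bar h^t+\sum_{k\le p}x^t_k$ satisfies
$$\|y^t-\bar h^t\|_\infty\le2\delta^{1/2}\quad(t\le Kp),\qquad\|F(y^t)-y^{t+1}\|_\infty\le n^{-10}\quad(t<Kp).$$

**Convergence.** Let $u_j=h^{R+jK}$. Induction with (1) gives $u_j\in\mathcal B$ and $\|u_j-y^{jK}\|_2\le1/n$ for $j\le p$. As long as the iterates remain in $\mathcal B$, we also have
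$$\|u_{j+1}-u_j\|_2\le C\sqrt n\,(2\lambda^{K/2})^j .$$
These bounds sum to less than $1/n$ over $j\ge p$. A second induction gives $\|u_j-h^R\|_\infty\le3\delta^{1/2}$ for all $j$. Hence $u_j$ converges to a fixed point $h^*$ of $F^K$, which by (1) is linearly stable and unique in $\mathcal B$.

By (3), $F(h^*)$ also lies in $\mathcal B$. It is fixed by $F^K$, so $F(h^*)=h^*$. Passing to intermediate times costs a factor $C^K$, and both stated bounds follow.

**Matched BP.** Let $s,s'$ be the first and last labels on the path that defines $\psi_L$, and let $\omega$ be the observations that $\psi_L$ uses. Let $\Sigma$ be the covariance matrix between the indicator vectors of $s$ and $s'$ given $\omega$. We have
$$\psi_L(x)(\sigma')=\log\sum_\sigma\Pr[\sigma,\sigma'\mid\omega]\,e^{x(\sigma)}/\nu(\sigma').$$
The probabilities here are bounded below uniformly in $L$. Thus $\psi_L'$ is a combination of their $2\times2$ minors with bounded coefficients, and
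$$\sup_{\mathcal S}\|\psi_L'\|\le C\|\Sigma\|.\tag{4}$$

Let $g(s',x)$ be the squared distance between the indicator vector of $s'$ and the belief proportional to $\nu e^x$. Reveal an extra random sign with conditional mean $\epsilon\mathbf 1\{s=\sigma\}$, and let $x$ be its log-likelihood. This lowers the expected loss $g$ by $(1+o(1))\epsilon^2\,\mathbb E|\Sigma(\sigma,\cdot)|^2$ as $\epsilon\to0$.

The same decrease equals $d^{-L}\mathbb E[\mathsf L^Lg(s,0)-\mathsf L^Lg(s,x)]$. Given $s$, the mean and second moment of $x$ are $O(\epsilon^2)$, so the decrease is $O(\epsilon^2d^{-L}\|\mathsf L^L\|)$. With (4), this gives $\Lambda_{\sf AT}\le\Lambda$. ∎

### 4.2 Proof of Theorem 2

We identify a message with its half log-odds.

**Part (a).** Take a path with $L$ workers, end labels $s,s'$ and observations $\omega$. Now $\Sigma=\operatorname{Cov}(s,s'\mid\omega)=4\det\Pr[\cdot,\cdot\mid\omega]$, so
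$$\mathbb E|\Sigma|\le\mathbb E|\Sigma|^{1/2}=2\sum_\omega\big|\det\Pr[\cdot,\cdot,\omega]\big|^{1/2}.$$
Infinite side branches are handled by taking limits. The matrix $\Pr[\cdot,\cdot,\omega]$ is a product of $2\times2$ matrices, one for each node of the path, so the sum factorizes.

Let $\omega_u$ be the data in the side branches of a worker $u$, including her answers there. She contributes
$$2\,\mathbb E\sqrt{\operatorname{Var}(2p_u-1\mid\omega_u)}\le2\sqrt{q-\mu^2}.$$
A task $i$ contributes $\frac12\prod_v\mathbb E\sqrt{1-m_v^2}$, where $m_v$ is the mean of $s_i$ given the side branch through $v$.

For any statistic $Y$ of that branch, $\mathbb Em_v^2\ge(\mathbb Es_iY)^2/\mathbb EY^2$. Take $Y=A_{iv}$, and then $Y=A_{iv}A_{jv}\sum_{w\in M_j\setminus v}A_{jw}$ for some $j\in N_v\setminus i$. This gives $\mathbb Em_v^2\ge\zeta$ whenever the branch contains two generations of workers. Hence
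$$\mathbb E|\Sigma|\le C(\bar\Lambda/d)^L.\tag{5}$$
Since $\|\mathsf L^L\|\le Cd^L\,\mathbb E\sup|\psi_L'|$, (4) and (5) give $\Lambda\le\bar\Lambda$.

For optimality we use the oracle of [1]. Suppose that the ball of radius $2k$ around task $i$ is a tree. Let $X_i$ be the mean of $s_i$ given the answers in the ball, which BP computes. Let $Y_i$ be its mean given also the labels at distance $2k$. Then $\mathbb E[s_i\mid A]=\mathbb E[Y_i\mid A]$. So the sign of any estimate $\hat X_i(A)$ has excess error at most
$$\mathbb E|\hat X_i-X_i|+\mathbb E|X_i-Y_i|.\tag{6}$$

Reveal the $O(d^k)$ boundary labels one at a time. Each changes the mean of $s_i$ by $\mathbb E|\Sigma|$ in expected absolute value, where $\omega$ includes the labels already revealed. The bound (5) still applies, because only $O(1)$ tasks on the path have short side branches. Thus $\mathbb E|X_i-Y_i|\le C\bar\Lambda^k$.

For $k\le\kappa^5$ the ball is a tree with probability at least $1-n^{-1/2}$, which proves the claim. For larger $k$, apply (6) at depth $\kappa^5$ and bound its first term by Theorem 1.

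**Part (b).** Suppose that there are counterexamples with $\ell\to\infty$. Constants now depend only on $r$ and $\epsilon$, and we pass to subsequences freely. Put $\sigma=\max\{\mu,q\}$. Then $|q_k|\le\sigma$ for all $k\ge1$, and $\zeta\ge c\sigma^2$. If $\ell\sigma^2\ge\log^2\ell$, then $\bar\Lambda\to0$. So we may assume $\ell\sigma^3\to0$, and choose $\mathcal S$ independently of $\ell$.

Flipping a label together with its answers is a symmetry of the model. We may therefore condition on all labels being $+1$ and take $\mathsf Lg=d\,\mathbb E\,g\circ\psi$.

Let $\varphi$ be a worker's message to her task $0$, given inputs $y_1,\dots,y_{r-1}$. For $S\subseteq\{1,\dots,r-1\}$, write $A_S=\prod_{j\in S}A_j$ and $t_S=\prod_{j\in S}\tanh y_j$. Then $\varphi$ is odd in $A_0$, and
$$\varphi=A_0\sum_Sq_{|S|+1}A_St_S+O(\sigma^2).$$
The density of her answers with respect to the uniform law has odd part $A_0\sum_Sq_{|S|+1}A_S$. Averaging over the answers gives
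$$\mathbb E_A\varphi=\sum_Sq_{|S|+1}^2t_S+O(\sigma^3),\qquad\mathbb E_A\varphi^2=\sum_Sq_{|S|+1}^2t_S^2+O(\sigma^3).\tag{7}$$

For the unscaled task message $y$ after $k$ iterations on the tree, put $x_k=\mathbb E\tanh y=\mathbb E\tanh^2y$. This sequence increases from $0$ to a limit $\bar x$. Let $z$ be a sum of $\ell-2$ independent limiting worker messages. Taylor expansion and (7) give, modulo constants,
$$\mathsf Lg(x)=\xi'(\bar x)\,\mathbb E\Big[g'(0)\tanh(x+z)+\tfrac12g''(0)\tanh^2(x+z)\Big]+O(\ell\sigma^3)\|g\|.\tag{8}$$

If $\ell\sigma^2\to\infty$, we use $\mathbb E\operatorname{sech}z=(\mathbb E\sqrt{1-m_v^2})^{\ell-2}\le e^{-c\ell\sigma^2}$. Then (8) gives $\|\mathsf L\|\le C\ell\sigma^2e^{-c\ell\sigma^2}+o(1)\to0$, a contradiction.

Otherwise we may assume that $\xi$ converges, and we now write $\xi$ and $\mathcal F$ for the limits. By (7) and the central limit theorem, $x_{k+1}=\mathcal F(x_k)+o(1)$ uniformly in $k$. The function $\mathcal F$ is nondecreasing and $\mathcal F(0)>0$. Its least fixed point $x_*$ therefore has slope at most $1$, hence at most $1-\epsilon$ by hypothesis. So $\mathcal F(x)<x$ just to the right of $x_*$, and $\bar x\to x_*$.

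Thus $z$ converges in law to $Y\sim N(\gamma,\gamma)$ with $\gamma=\xi(x_*)$, and $\mathsf L$ converges in norm to an operator of rank at most two. Put $u=\mathbb E\operatorname{sech}^2Y$ and $v=u-\mathbb E\operatorname{sech}^4Y$. Since $\mathbb E\tanh^{2j-1}Y=\mathbb E\tanh^{2j}Y$, the limit acts on $(g'(0),g''(0))$ by
$$\xi'(x_*)\begin{pmatrix}u&v\\-2v&u-3v\end{pmatrix}.$$
Its eigenvalues are $\xi'(x_*)(u-v)=\mathcal F'(x_*)$ and $\xi'(x_*)(u-2v)$. The second is at most the first. It is also nonnegative, because
$$u-2v=-e^{-\gamma/2}\,\mathbb E\operatorname{sech}''(\sqrt\gamma Z)=-e^{-\gamma/2}\gamma^{-1/2}\,\mathbb E[Z\operatorname{sech}'(\sqrt\gamma Z)]\ge0 .$$
The spectral radius is upper semicontinuous, so $\Lambda<1$ eventually. This is a contradiction. ∎

### 4.3 Proof of Theorem 3

In this proof, $C$ and $c$ do not depend on $\epsilon$ or $r$.

**Part (a).** Factorize along a path as in Section 4.2. Every answer has likelihood in $[c,1]$. After division by $\Pr[\omega_u]$, the matrix of worker $u$ has determinant at most $\operatorname{Var}(\beta_u\mid\omega_u)$ in absolute value. Hence
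$$|\Sigma|\le C^L\prod_u\operatorname{Var}(\beta_u\mid\omega_u).$$
The $\omega_u$ are independent. Estimating $\beta_u$ from the fraction of positive answers among her $r-2$ other tasks gives $\mathbb E\operatorname{Var}(\beta_u\mid\omega_u)^2\le C/r^2$. So $\mathbb E\Sigma^2\le(C/r^2)^L$, and (4) gives $\Lambda_{\sf AT}\le C/r$.

Revealing the boundary labels one at a time gives a martingale whose increments have second moment at most $C\,\mathbb E\Sigma^2$. Therefore $\mathbb E(X_i-Y_i)^2\le(C/r)^k$, and optimality follows as in (6).

**Part (b).** Let $P(a;\mathbf b)$ be the probability that three workers with sensitivities $\mathbf b$ give a task the answers $a\in\{\pm1\}^3$. Let $\varpi(a)$ be the posterior probability of label $1$ when $\mathbf b=(\frac12,\frac12,\frac12)$. It equals $\frac12$ for three positive answers, equals $\alpha$ for two, and is below $2\alpha^2$ otherwise.

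At this point $\partial_u\log P=2a_u\varpi(a)$. The Fisher matrix has diagonal entries $I_1$ and off-diagonal entries $I_2$, where
$$I_1=\tfrac{\nu(1)}2\sum_a\varpi(a),\qquad I_2=\tfrac{\nu(1)}2\sum_aa_1a_2\varpi(a).$$
Thus $0.9I_1<I_2<I_1$, and the matrix is positive definite.

*Locating the fixed points.* Take any fixed point, and let $A_i$ be the answers to task $i$. The belief of worker $u$ about her sensitivity has density proportional to $e^{L_u}$, where
$$L_u(\beta)=\sum_{i\in N_u}\log P(A_i;\beta,\hat\beta_{v\to i},\hat\beta_{w\to i}).$$
Here $v,w$ are the other workers of $i$, and $\hat\beta_{v\to i}$ is the mean of $v$'s density with the term $i$ omitted. Since $P$ is affine in each sensitivity,
$$-L_u''=\sum_{i\in N_u}\big(4\varpi(A_i)^2+O(\epsilon)\big)\ge cr .$$
Let $\hat\beta_u$ maximize $L_u$ on the interval. Strong concavity gives $|\hat\beta_{u\to i}-\hat\beta_u|\le C/\sqrt r$.

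With $\boldsymbol\beta$ the true sensitivities, put
$$H(\mathbf b)=(\boldsymbol\beta-\mathbf b)\cdot\nabla\sum_i\log P(A_i;\mathbf b_{M_i}).$$
The first-order conditions at the $\hat\beta_u$ give $H(\hat{\boldsymbol\beta})\le Cn/\sqrt r$.

Given $\boldsymbol\beta$, for fixed $\mathbf b$, $H(\mathbf b)$ is a sum of $n$ independent bounded terms. For small $\epsilon$, positive definiteness shows that its mean is at least $cr|\boldsymbol\beta-\mathbf b|^2$. Apply Hoeffding's inequality on a $1/r$-net, which has at most $r^{3n/r}$ points. With high probability, $H$ is within $Cnr^{-1/3}$ of its mean for all $\mathbf b$. Hence, at every fixed point, the average of $(\hat\beta_u-\beta_u)^2$ is $O(r^{-1/3})$.

Call $u$ *good* if $\hat\beta_u$ is at least $\epsilon^2$ from the ends of the interval and $|L_u''+rI_1|\le C\epsilon r$. For large $r$, the last estimate and the law of large numbers show that all but a fraction $O(\epsilon)$ of the workers are good. Comparing a good worker's density with Gaussians gives
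$$1/\operatorname{Var}_u(\beta)=r(I_1+O(\epsilon)).$$

*Finding an unstable eigenvalue.* We use the symmetric form of the Jacobian at a fixed point, as in [17]. Put $v_i=b_i(0)b_i(1)$. In log-odds,
$$\partial h_{u\to i}/\partial h_{j\to u}=\operatorname{Cov}_u(s_i,s_j)/v_i,$$
where the covariance is taken under $u$'s belief. The Jacobian of one iteration is therefore similar to a product $\mathsf C\mathsf V$ of symmetric matrices on $\mathbb R^E$. The matrix $\mathsf V$ has one block $\mathbf 1\mathbf 1^\top-\mathrm{Id}$ per task. The matrix $\mathsf C$ has one block per worker, namely her correlation matrix minus the identity.

Set $w_{iu}=0$ if $u$ is not good. Otherwise set
$$w_{iu}=\frac{\operatorname{Cov}_u(s_i,\beta)}{\sqrt{v_i}\operatorname{Var}_u(\beta)}=2A_{iu}\sqrt{\varpi(A_i)(1-\varpi(A_i))}+O(\epsilon).$$
Since $\sum_aP(a)\,a_1a_2\varpi(a)=0$ at $\mathbf b=(\frac12,\frac12,\frac12)$, the law of large numbers gives
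$$w^\top\mathsf Vw=-6n(I_2+O(\epsilon)).$$

Under $u$'s belief the labels are independent given $\beta$. The law of total covariance and the Cauchy–Schwarz inequality give, for all $y\in\mathbb R^E$ and $\tau\in\mathbb R$,
$$\begin{aligned}y^\top\mathsf Cy&\ge\sum_{u\text{ good}}\operatorname{Var}_u(\beta)\Big(\sum_iw_{iu}y_{iu}\Big)^2-C\epsilon^2|y|^2\\&\ge2\tau w^\top y-3n(I_1+C\epsilon)\tau^2-C\epsilon^2|y|^2 .\end{aligned}$$
Take $y=z-\frac23\tau\mathsf Vw$, where $z$ is constant on the three edges of each task. Then $\mathsf Vz=2z$, and
$$y^\top\big(\mathsf C+\tfrac32\mathsf V^{-1}\big)y\ge\big(\tfrac34-C\epsilon^2\big)|z|^2+n\tau^2(4I_2-3I_1-C\epsilon).$$
This is positive unless $(z,\tau)=0$. So $\mathsf C+x\mathsf V^{-1}$ has at least $n+1$ positive eigenvalues at $x=3/2$. It has exactly $n$ for large $x$, and is therefore singular at some $x>3/2$. Then $-x$ is an eigenvalue of $\mathsf C\mathsf V$.

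*Non-convergence.* We follow the measure-zero argument of [18]. Near an unstable fixed point, the iteration preserves and expands a cone of differences around the unstable subspace. The points whose orbits stay in a small neighbourhood thus meet each translate of that subspace at most once, and form a null set. Countably many such neighbourhoods cover all fixed points.

It remains to check that preimages of null sets are null. By analyticity, it suffices that the Jacobian determinant is not identically zero. The matrix $\mathsf V$ is invertible. As a worker's inputs tend to $-\infty$, her Jacobian tends to $\mathbf 1\mathbf 1^\top-\mathrm{Id}$ after rescaling rows and columns, and this is invertible too. ∎

## 5 Proofs of Lemmas

### 5.1 Proof of Lemma 1

A tree-like graph has the following two properties.

**(G1)** Two nodes are joined by at most two non-backtracking walks of any given length up to $\kappa^9$. Indeed, such a walk lies in a ball with at most one cycle, and is determined by its length and its direction around that cycle.

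**(G2)** A connected subgraph with $v\le\log^6n$ nodes has cycle rank at most $1+Cv/\kappa^8$. To see this, grow a ball in the subgraph until the next layer would add at most a fraction $12/\kappa^8$ of new nodes. This happens by radius $\kappa^9$. Remove the ball and repeat. A removed ball with $v'$ nodes has at most $v'$ internal edges, and at most $Cv'/\kappa^8$ edges to the remaining nodes. Summing proves the claim.

Now trace the strands in order, starting the first from the given node and each later one from an end that lies on an earlier strand. Call a step *fresh* if it reaches a new node. A non-fresh step directly after a fresh one closes a cycle. By (G2), there are $O(m)$ maximal runs of fresh or non-fresh steps.

The starting nodes and the run lengths can be chosen in $e^{O(\kappa m)}$ ways. By (G1), each non-fresh run has at most $2|\Gamma|$ choices. A fresh run of length $j$ has at most $CB^j$ choices, and there are $|\Gamma|-1$ fresh steps in total. ∎

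### 5.2 Proof of Lemma 2

We first state two estimates on the infinite tree. Let $I$ be a directed path with $|I|$ nodes. Let $\Psi_{I,t}$ send the message entering $I$ at time $t$ to the message leaving it at time $t+|I|$, with side inputs given by the tree messages.

Let $\mathbb E_I$ integrate over the seeds in $I$, over everything in its side branches, and over the labels of those tasks whose two path neighbours both lie in $I$. These variables affect no update rule outside $I$ and its side branches. Put $\mathcal U'=\frac12\mathcal U$.

**Lemma 3.** *Uniformly in $t\ge0$ and in the remaining labels,*
$$\mathbb E_I\sup_{\mathcal U}\|\Psi_{I,t}'\|^2\le C(\lambda^2/B)^{|I|}.\tag{9}$$
*Moreover, for $x\in\mathcal U'$ and analytic covector-valued $g$,*
$$\big\|\mathbb E_I\big[g(\Psi_{I,t}(x))\Psi'_{I,t}(x)\big]\big\|\le C(\lambda/B)^{|I|}\sup_{\mathcal U'}\|g\|.\tag{10}$$

**Lemma 4.** *On the tree, $\Pr\big[\|h^{t+1}_e-h^t_e\|>Ce^{-ct}\big]\le C\exp(-e^{ct})$.*

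A path traversed at least twice will be handled by (9). A path traversed once needs the cancellation in (10), so we must first detach its randomness from the rest of the diagram.

**Step 1: isolating the diagram.** Start with $\Gamma^+=\Gamma$. Suppose that a non-backtracking walk of length at most $4R+2$ starts on $\Gamma^+$ with an edge outside $\Gamma^+$ and ends on $\Gamma^+$. Add this walk to $\Gamma^+$, and repeat.

Each addition raises the cycle rank. After $\lceil m/R\rceil+1$ additions there would be $O(mK)$ nodes, and (G2) would give $m/\kappa^5\le Cm/\kappa^6$, which is false. So the process stops after adding $O(m)$ nodes.

The branches leaving $\Gamma^+$ are now disjoint trees up to depth $2R+1$. We call the messages they send into $\Gamma^+$ *inlets*. Up to time $2R$ these are tree messages.

Call a node of $\Gamma^+$ *special* if it lies outside $\Gamma$, has degree other than two in $\Gamma^+$, or lies on the first or last edge of a strand. All leaves are ends of strands, and the cycle rank is $O(m)$. So there are $O(m)$ special nodes. The other nodes form $O(m)$ paths, called *stretches*, with at most $K$ nodes each. A strand that enters a stretch crosses it completely. A stretch is *single* if it is crossed exactly once in total.

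For a subpath $I$ of a stretch, put
$$D(I)=\max\Big\{(\lambda/B)^{|I|},\ \max\sup_{\mathcal U}\|\Psi'_{I,t}\|\Big\},$$
where the inner maximum is over both directions and all $t\le2R-|I|$. Then $D$ is submultiplicative, $D(I)\le\lambda^{|I|}$, and by (9),
$$\mathbb E_ID(I)^2\le CR(\lambda^2/B)^{|I|}.\tag{11}$$

**Step 2: telescoping.** An *exit* is a directed edge of $\Gamma^+$ that points to a special node. Behind it lies a stretch $I$, possibly empty, and behind that a special node $v$. The message $z^t_e$ on the exit is a function of the factors and inlets at $v$ and in $I$. It also depends on the exit messages entering $v$ from other directions at time $t-|I|-1$, which we call its *predecessors*.

We regard $\mathcal W$ as a function of the exit messages, inlets and factors. Each crossing of a stretch $I$ contributes a matrix $\Psi'_{I,t}(x)$, where $x$ is the message that the special node behind $I$ sends into it.

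Consider either exit of a single stretch $I$. Let $I_a$ be the $a$ nodes of $I$ nearest to this exit. For $0\le a\le|I|$, let $y_a^t$ be the exit message obtained when the message entering $I_a$ is held at zero. Let $y^t_{|I|+1}$ be given by the true rule. Then
$$\|y_a^t-y_{a-1}^t\|\le CD(I_{a-1}).$$

Choose an index $a_e$ for each exit of each single stretch. Modify the recursion by setting $z_e^t=0$ if $a_e=0$, and otherwise
$$z_e^t=y^t_{a_e-1}+\tau_e\,(y^t_{a_e}-y^t_{a_e-1}).$$
Let $\mathcal W_{\mathbf a}(\tau)$ be the weight evaluated on the modified exit messages. Telescoping in every index gives
$$\mathcal W=\sum_{\mathbf a}\int\Big(\prod_{e:\,a_e\ge1}\partial_{\tau_e}\Big)\mathcal W_{\mathbf a}(\tau)\,d\tau,\tag{12}$$
where each $\tau_e$ ranges over $[0,1]$. There are $e^{O(\kappa m)}$ terms, so we may fix $\mathbf a$.

Split each single stretch as $I^-I^0I^+$, in the direction of its strand. The middle $I^0$ consists of the nodes used by neither exit rule. The variables integrated by $\mathbb E_{I^0}$ now enter $\mathcal W_{\mathbf a}$ only through the one matrix $\Psi'_{I,t}$, and $\mathcal W_{\mathbf a}$ is linear in that matrix.

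Integrate out all nonempty middles and call the result $\bar{\mathcal W}(\tau)$. By (10), this replaces each such matrix by an analytic function of its input that is bounded on $\mathcal U'$ by
$$CD(I^-)(\lambda/B)^{|I^0|}D(I^+).\tag{13}$$

**Step 3: complex parameters.** By (G1), at most $P=e^{O(\kappa)}$ non-backtracking walks in $\Gamma^+$ of length up to $2R+1$ end in a given edge. Put $\varepsilon=1/(C_1P)$ for a large constant $C_1$. Around a real point $\tau^0$ of the cube, consider the polydisc
$$|\tau_e-\tau_e^0|\le\varepsilon/D(I_{a_e-1}).$$

On this polydisc, each $z^t_e$ has derivative of norm at most $\theta$ in each predecessor. For an unmodified exit this is Property 1. For a modified exit the derivative is zero unless $a_e=|I|+1$, and in that case its norm is at most $\theta|\tau_e|D(I)\le\theta(\lambda+\varepsilon)\le\theta$.

We now induct on time. Worker outputs are bounded, task outputs are sums of them, and a modified exit is within $C\varepsilon$ of a convex combination of such outputs and zero. So all messages stay bounded. Moreover,
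$$\|\operatorname{Im}z_e^t\|\le C\varepsilon+\theta\sum_{\text{predecessors}}\|\operatorname{Im}z\|,$$
which unrolls to at most $C\varepsilon P$. For large $C_1$, all messages remain in $\mathcal U'$. Thus $\bar{\mathcal W}$ is analytic on the polydisc.

Next we bound the sources. Let $\mathcal G$ be the event that every inlet outside the middles changes by at most $e^{-cR}$ per step during $[R/2,2R]$. By Lemma 4, $\Pr[\mathcal G^c]\le\exp(-e^{cR})$.

For $t>K$, the rule for $z_e^t$ does not depend on $t$. Since $|\tau_e|\le C^K$, the rule is $C^K$-Lipschitz in the inlets. Hence on $\mathcal G$, for $R/2+K+1\le t<2R$,
$$\|z^{t+1}_e-z^t_e\|\le C^Ke^{-cR}+\theta\sum_{\text{predecessors}}\|z^{t-|I|}-z^{t-|I|-1}\|.$$
From a time $t\ge R$, this inequality can be iterated at least $\kappa^3/3$ times. Every source is therefore at most
$$KP\big(C^Ke^{-cR}+C\theta^{\kappa^3/3}\big)\le\delta$$
throughout the polydisc.

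**Step 4: taking expectations.** Apply Cauchy's estimate to (12). Each exit with $a_e\ge1$ gives a factor $D(I_{a_e-1})/\varepsilon$.

Combine the factors from the two exits of a single stretch with (13), or with the bound $D(I)$ if its middle is empty. By submultiplicativity, the stretch contributes at most
$$C\varepsilon^{-2}D(J^-)^2\,(\lambda/B)^{|I^0|}\,D(J^+)^2 .$$
Here $J^-$ and $J^+$ are disjoint end segments which, together with $I^0$, cover all but at most two nodes of $I$. By (11), the mean of this contribution is at most $e^{C\kappa}(\lambda/B)^{|I|}$.

A stretch crossed $j\ge2$ times contributes at most $D(I)^2\lambda^{(j-2)|I|}$. Its mean is at most $CR\lambda^{j|I|}B^{-|I|}$. These means multiply, since the operators $\mathbb E_I$ of disjoint subpaths can be applied one after another.

Each crossing of a special node contributes at most $\lambda$. The junctions and the choice of coordinates contribute $C^m$, and on $\mathcal G$ the sources contribute $\delta^k$. Since only $O(m)$ nodes are special, the product is at most $e^{C\kappa m}\lambda^L\delta^kB^{-|\Gamma|}$.

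The event $\mathcal G^c$ adds at most $e^{C\kappa m}\exp(-e^{c\kappa^5})$. This is negligible, because the claimed bound is at least $\exp(-e^{C\kappa})$. ∎

### 5.3 Proof of Lemma 3

We first extend $\mathsf L$ from functions to bounded analytic one-forms, by
$$\mathsf Tg(s,x)=d\,\mathbb E[g(s_j,\psi(x))\psi'(x)\mid s_i=s].$$
We claim that $\mathsf T$ has spectral radius at most $\max\{\Lambda,\Lambda_{\sf AT}\}$. Fix a larger number $\rho$, let $\|g\|\le1$, and put $g_k=\mathsf T^kg$.

The exterior derivative $\partial$ commutes with pull-back, and pulling back a two-form uses two factors $\psi_k'$. Hence $\|\partial g_k\|\le C\rho^k$ for $k\ge1$. The Poincaré lemma on the bounded convex set $\mathcal S$ gives $g_k=\partial G_k+r_k$ with $\|r_k\|\le C\rho^k$. Then
$$\partial(G_{k+1}-\mathsf LG_k)=\mathsf Tr_k-r_{k+1},$$
so $\|G_k\|\le Ck\rho^k$ modulo constants. Since $\psi$ maps $\mathcal S$ into a smaller neighbourhood, Cauchy's estimate gives $\|g_{k+1}\|\le Ck\rho^k$. This proves the claim.

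We can now fix $L_0$ such that
$$\|\mathsf T^{L_0}\|<\lambda^{2L_0},\qquad d^{L_0}\max_s\mathbb E\big[\sup_{\mathcal S}\|\psi'_{L_0}\|^2\,\big|\,s\big]<\lambda^{4L_0}.$$
The side inputs converge in probability. The maps and their derivatives are uniformly Lipschitz in these inputs, and a bounded $g$ is Lipschitz on their range. So both inequalities also hold for the finite-time maps, at all start times beyond some constant $t_0$.

Cut $I$ into pieces with $L_0$ tasks and $L_0$ workers. Leave a bounded number of nodes at each end, so that the first piece starts after time $t_0$ with an input in $\mathcal S$, and so that all labels between pieces are integrated. The pieces form a Markov chain through those labels. Multiplying the two inequalities along the chain, and using Property 1 at the ends, gives (9) and (10). ∎

### 5.4 Proof of Lemma 4

It suffices to treat task-to-worker edges. Let $\Delta^t=h_e^{t+1}-h_e^t$, which is bounded and tends to zero in probability.

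Fix an even $k$, and let $f$ range over the $B^k$ edges that lie $k$ steps upstream of $e$. The triples formed by the label, message and increment at these edges are i.i.d. Let $w_f$ be the derivative along the path from $f$ to $e$. Then
$$\Delta^{t+k}=\sum_fw_f\Delta_f^t+O_k\Big(\sum_f\|\Delta_f^t\|^2\Big).$$

Expand the second moment of the linear term. By (9), the diagonal terms sum to at most $C\lambda^{2k}\mathbb E\|\Delta^t\|^2$.

Consider two paths that each have $j$ nodes before they merge. There are $O(B^{k+j})$ such pairs. Condition on their two triples, apply (10) to each separate part, and apply (9) to the common part. The pair contributes at most
$$C(\lambda/B)^{2j}(\lambda^2/B)^{k-j}\,\mathbb E\|\Delta^t\|^2 .$$
The total is at most $Ck\lambda^{2k}\mathbb E\|\Delta^t\|^2$. For a large fixed $k$, we obtain
$$\mathbb E\|\Delta^{t+k}\|^2\le\tfrac18\mathbb E\|\Delta^t\|^2+C_k\mathbb E\|\Delta^t\|^4 .$$

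Property 1 also gives
$$\|\Delta^{t+k}\|\le\theta^k\sum_f\|\Delta_f^t\|.\tag{14}$$
Fix an integer $a\ge6$ with $B^k\theta^{ka}\le\frac14$. Expanding the $a$-th power of (14) and using independence,
$$\mathbb E\|\Delta^{t+k}\|^a\le\tfrac14\mathbb E\|\Delta^t\|^a+C\,\mathbb E\|\Delta^t\|\;\mathbb E\|\Delta^t\|^2 .$$
Choose $H$ such that $C_kx^4\le x^2/8+Hx^a/4$ for all $x\ge0$. Since $\mathbb E\|\Delta^t\|\to0$, the quantity $\mathbb E\|\Delta^t\|^2+H\,\mathbb E\|\Delta^t\|^a$ eventually halves every $k$ steps. Thus $\mathbb E\|\Delta^t\|\le Ce^{-ct}$.

Finally, use (14) with $k$ a small constant multiple of $t$. The sum $S=\sum_f\|\Delta_f^t\|$ has independent bounded terms and bounded mean, so $\mathbb Ee^S\le C$. Therefore
$$\Pr\big[\|\Delta^{t+k}\|>\theta^{k/2}\big]\le C\exp(-\theta^{-k/2}),$$
which proves the lemma. ∎

## 6 Conclusion and Discussion

When density evolution is linearly stable, it describes BP on a finite assignment for all time. This justifies running BP to convergence in the one-coin model with large redundancy. When workers have separate error rates for the two classes, BP can be optimal early on and still have no stable fixed point.

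Three questions remain open.

1. We have not proved a general converse for $\Lambda>1$. Theorem 3 treats one family of models, and its non-convergence statement concerns almost every initialization rather than the exact zero start.
2. For the one-coin model with small $\ell$, our only explicit sufficient condition is $\bar\Lambda<1$. We conjecture that $\Lambda<1$ at every degree, outside the critical parameters.
3. It would be useful to know whether damping or sequential updates restore convergence in examples like that of Theorem 3.
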